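\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sts}{\hat\theta_{\scriptscriptstyle STS}}
\newcommand{\stss}{\hat\theta^{*}_{\scriptscriptstyle STS}}
\newcommand{\amin}{a_{\min}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textit{Proof of #1:}}\ }
\newcommand{\assump}[1]{\medskip\noindent\underline{\textbf{Assumption #1:}}\ }
\newcommand{\qed}{\hspace*{\fill}Q.E.D.\medskip}

\title{A Short Proof of Asymptotic Normality\\ for the Recycled Two-Stage Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give an elementary proof of the theorem of Boukai and Zhang (2019)
on the asymptotic normality of the randomly weighted, or \emph{recycled},
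two-stage estimator in nonlinear mixed effects regression. One inequality for
the root of a perturbed equation handles both the original and the recycled
estimates. No uniform strong law or permutational central limit theorem is
needed. Two examples show that the theorem is false as printed, because it
lacks a growth condition and a centering condition. We prove it with these
supplied. The centering condition is necessary and sufficient, and the growth
condition is sharp for the usual weights.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Bootstrap; random weights; two-stage
estimation; nonlinear regression; random effects.

\section{Introduction}

In pharmacokinetics and other studies with repeated measurements, each of $N$
individuals follows the same nonlinear regression curve with a parameter of its
own. The \emph{standard two-stage} (STS) method fits the curve to the $n_i$
observations on each individual and then averages the $N$ fitted parameters.
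To estimate the sampling distribution of this average, one may repeat both
stages with random weights, a procedure known as \emph{recycling}.

Exchangeable random weights were studied for means by Mason and Newton (1992),
for empirical processes by Pr{\ae}stgaard and Wellner (1993), and for estimating
equations by Chatterjee and Bose (2005). Boukai and Zhang (2018) applied them to
a single nonlinear regression. Boukai and Zhang (2019), hereafter BZ, treated
the two-stage problem. Their main result is Theorem~4, the asymptotic normality
of the recycled STS estimator. Combined with their Theorem~2 on the STS
estimator itself, it gives the validity of recycling (their Corollary~5). Their
proof, the only one we know of, uses eleven lemmas, the uniform strong law of Wu
(1981), and the central limit theorem for exchangeable weights of Pr{\ae}stgaard
and Wellner (1993). All our references to BZ are to the arXiv version of
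February 2019.

In this paper we prove these results from four lemmas and textbook probability.
The main simplification is to bound the linearization error of each individual
estimate \emph{in expectation}, so that the $N$ errors can just be added.
Fubini's theorem gives such a bound from moments of the derivative of the score
at fixed points, without any uniform convergence of that derivative. The same
bound applies to the weighted score, because we expand it at the true parameter
and not at the estimate. The normal limit then comes from the independence of
the random effects.

Several ingredients are borrowed. Locating a root by a change of sign goes back
to Cram\'er (1946), and is used by Chatterjee and Bose and by BZ. Conditioning on
the weights is the approach of Cs\"org\H{o}, Martsynyuk and Nasari (2012). The use of
two independent copies of the weights is due to Hoeffding (1952); see also
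D\"umbgen and Del Conte-Zerial (2013) and B\"ucher and Kojadinovic (2017). The
effect of individual biases on an average of estimates is familiar from panel
data, as in Fern\'andez-Val and Lee (2012).

Sections 2 and 3 describe the model and the estimators. Section 4 states the
results and compares them with the printed ones. Section 5 gives the
counterexamples that force the two corrections, and Section 6 contains the
proofs.

\section{The Hierarchical Model}

As in the theorems of BZ, the parameter is a scalar. We observe
\[
y_{ij}=f_{ij}(\theta_i)+\e_{ij},\qquad \theta_i=\theta_0+b_i,\qquad
j=1,\dots,n_i,\quad i=1,\dots,N,
\]
where $f_{ij}(\theta)=f(x_{ij},\theta)$ and the inputs $x_{ij}$ are fixed. The
errors $\e_{ij}$ are i.i.d.\ with mean $0$ and variance $\sigma^2$. The random
effects $b_i$ are i.i.d.\ with mean $0$ and variance $\lambda^2>0$, and are
independent of the errors.

Limits are taken as $N\to\infty$ and $\min_i n_i\to\infty$, and the design may
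change with $N$. Conditions that BZ impose for each $i$ are understood to hold
uniformly in $i\le N$ and in the value of $b_i$. Some uniformity is unavoidable,
since one individual with a nearly flat regression function can dominate an
average.

\section{The Two-Stage Procedure and Its Recycled Version}

Let $\phi_{ij}(\theta)=(f_{ij}(\theta)-y_{ij})f'_{ij}(\theta)$. The two
procedures are as follows.
\begin{itemize}
\item[] \textbf{Stages I and II:} Solve $\sum_j\phi_{ij}(\theta)=0$ for
$\hat\theta_i$, and set $\sts=N^{-1}\sum_i\hat\theta_i$.
\item[] \textbf{Stages I$^*$ and II$^*$:} Solve
$\sum_j w_{ij}\phi_{ij}(\theta)=0$ for $\hat\theta_i^*$, and set
$\stss=N^{-1}\sum_i u_i\hat\theta_i^*$.
\end{itemize}
The vectors $\mathbf w_i=(w_{i1},\dots,w_{in_i})$ and
$\mathbf u=(u_1,\dots,u_N)$ are independent of each other and of the errors and
random effects. Their coordinates have variances $\tau_{n_i}^2$ and $\tau_N^2$,
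respectively. Each of these vectors satisfies the following condition.

\assump{W} The weights $w_1,\dots,w_n$ are nonnegative and exchangeable, with
mean $1$ and variance $\tau_n^2>0$. For $W_j=(w_j-1)/\tau_n$,
\[
E(W_1W_2)=O(1/n),\qquad E(W_1^2W_2^2)\to1,\qquad E(W_1^4)=O(1).
\]
BZ write the last condition as $E(W_1^4)<\infty$. It is used as a bound uniform
in $n$ in Lemmas 2 and 3 of Boukai and Zhang (2018). We put
$U_i=(u_i-1)/\tau_N$, and a bar denotes an average.

An estimating equation may have several roots or none, and the theorems of BZ
concern roots near $\theta_i$. Call a point of an interval \emph{admissible} for
a function $F$ if it is a zero of $F$ whenever $F$ is negative at the left
endpoint and positive at the right one. We let $\hat\theta_i$ and
$\hat\theta^*_i$ be any admissible points of
$I_i=[\theta_i-\delta,\theta_i+\delta]$ for their equations, chosen measurably
from the variables of Stage I and Stage I$^*$, respectively. Any root in $I_i$
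qualifies. So does a minimizer over $I_i$ of the corresponding sum of squares,
so such points always exist.

We write $P^*$ and $E^*$ for probability and expectation given the errors and
random effects. The statement $X\overset{p^*}{\to}0$ means that
$P^*(|X|>\eta)\to0$ in probability for every $\eta>0$. It is equivalent to
$X=o_p(1)$ under the joint law. For a recycled statistic, $\Rightarrow$ means
that its $P^*$-distribution function converges uniformly, in probability.

\section{Validity of the Recycled STS Procedure}

\assump{A} There are constants $K\ge1$ and $\delta>0$, and numbers $a_i$ with
$\amin=\min_i a_i\to\infty$, such that almost surely the $f_{ij}$ are twice
differentiable on $I_i$ and
\[
a_i^2/K\le\sum_j f'_{ij}(\theta)^2\le Ka_i^2,\qquad
\sum_j f''_{ij}(\theta)^2\le Ka_i^2\qquad(\theta\in I_i).
\]

\assump{B} In addition, $E(\e_{ij}^4)<\infty$, $n_i\le Ka_i^2$, and
$\sum_j\sup_{I_i}\big[(f'_{ij})^4+(f''_{ij})^4\big]\le Ka_i^2$.

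\medskip\noindent
These follow from Assumptions A and B of BZ, with
$a_i^2=\sigma^2\sum_jE f'_{ij}(\theta_i)^2$. We do not need their requirement
that $a_i^{-2}\sum_jf'_{ij}(\theta)^2$ converge to a constant. Decreasing
$\delta$ preserves both assumptions, so we take $\delta\le1/(6K^2)$ throughout.

The first theorem covers Theorem 2 of BZ, which assumes $N=O(\amin^2)$.

\begin{thm}\label{t1}
Under Assumption A, $\sts\to\theta_0$ in probability. Suppose also that
$N=O(\amin^2)$, or that $E(\e_{ij}^4)<\infty$ and $N=o(\amin^4)$. Then, with
probability tending to one, all the $\hat\theta_i$ solve their equations.
Moreover,
\[
\sts-\theta_0=\bar b+o_p(N^{-1/2}),\qquad
\mathcal R_N:=\frac{\sqrt N}{\lambda}(\sts-\theta_0)\Rightarrow\mathcal N(0,1).
\]
\end{thm}

Theorem 4 of BZ places no restriction on the size of $N$ relative to the $n_i$.
Example 2 below shows that one is needed. Either of the following will do.

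\assump{G} At least one of these two conditions holds.
\begin{enumerate}
\item $\sqrt N=o(n_i\tau_N)$.
\item $N=O(n_i)$, and
$|f''_{ij}(s)-f''_{ij}(t)|\le K|s-t|\sup_{I_i}|f''_{ij}|$ for $s,t\in I_i$.
\end{enumerate}

\begin{thm}\label{t2}
Suppose that Assumptions A, B, W and G hold and that
$\tau_{n_i}/\tau_N=o(\sqrt{n_i})$.
\begin{enumerate}
\item[(a)] Each $\hat\theta_i^*$ solves its equation with probability
$1-O(1/n_i)$, and
\[
\stss-\sts=\frac1N\sum_i(u_i-1)\hat\theta_i-\psi^*,\qquad\text{where}\quad
\frac{\sqrt N}{\tau_N}\,\psi^*\overset{p^*}{\to}0 .
\]
\item[(b)] We have
$\mathcal R_N^*:=\dfrac{\sqrt N}{\lambda\tau_N}(\stss-\sts)\Rightarrow\mathcal N(0,1)$
if and only if
\begin{equation}\label{center}
\theta_0\sqrt N\,\bar U\to0\quad\text{in probability}.
\end{equation}
In particular this holds when $\sum_iu_i=N$, as for multinomial and Dirichlet
weights.
\item[(c)] If $\stss$ is replaced by
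$\sum_iu_i\hat\theta_i^*\big/\sum_iu_i$, the standard normal limit holds
without \eqref{center}.
\end{enumerate}
\end{thm}

Assumption W forces $\tau_N$ to be bounded (see \eqref{tau} below), so G and B
give $N=o(\amin^4)$. Theorem \ref{t1} therefore applies, and we obtain the
validity of recycling.

\begin{cor}\label{c3}
Under the hypotheses of Theorem \ref{t2},
\[
\sup_t\big|P^*(\mathcal R_N^*\le t)-P(\mathcal R_N\le t)\big|\to0
\quad\text{in probability}
\]
if and only if \eqref{center} holds.
\end{cor}

Parts (a) and (b) and the corollary are Theorem 4 and Corollary 5 of BZ, with G
and \eqref{center} added. To see how little G asks, note that A, B and the
Cauchy--Schwarz inequality give $n_i/K\le a_i^2\le K^3n_i$. Thus $N=O(n_i)$ is
the hypothesis of their Theorem 2, and so is already part of their Corollary 5.
Under that hypothesis G(1) is automatic whenever $\tau_N$, or the $\tau_{n_i}$,
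stay away from zero. For the usual weights G(1) allows the larger range
$N=o(n_i^2)$.

Condition G(2) matters only for weights of vanishing variance. It consists of
two hypotheses that the proof in BZ uses without listing them in the theorem:
$N=O(a_i^2)$ in their Lemma 11, and the Lipschitz condition of Wu's Corollary A
in their Lemma 1. We make no claim of validity when both parts of G fail.

\section{Illustrating the Two Corrections}

In both examples $n_i=n$, and $b_i=\pm1$ and $\e_{ij}=\pm\sigma$ with equal
probabilities, where $\sigma=0.01$. For $0\le\kappa\le0.01$ and $|\theta|\le3$,
let
\[
f_{ij}(\theta)=\frac{2\theta}{1+\sqrt{1+4\kappa\theta}},
\qquad\text{the inverse of}\quad h(y)=y+\kappa y^2 .
\]
Assumptions A and B hold with $a_i^2=n$, $K=2$ and $\delta=1/24$. If
$\kappa\to0$, they also hold exactly as printed in BZ. The equations have the
unique roots $\hat\theta_i=h(\bar y_i)$ and $\hat\theta_i^*=h(\bar y_i^*)$,
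where $\bar y_i^*=\sum_jw_{ij}y_{ij}/\sum_jw_{ij}$. Both roots lie in $I_i$.

\medskip\noindent\textbf{Example 1 (centering).}
Take $\kappa=0$, $\theta_0=1$, $N=n$, and i.i.d.\ standard exponential weights.
All hypotheses of BZ hold. But $\sqrt N\,\bar U$ is asymptotically standard
normal, so \eqref{cf} below gives $\mathcal R_N^*\Rightarrow\mathcal N(0,2)$. In
general these weights give the limiting variance $1+\theta_0^2/\lambda^2$. The
missing term is lost at the end of the proof in BZ, where
$\sqrt N(\bar b+\theta_0)$ is treated as bounded in probability.

\medskip\noindent\textbf{Example 2 (growth).}
Take $\theta_0=0$, and weights with $\sum_jw_{ij}=n$, $\liminf\tau_n>0$ and
$\tau_n/\tau_N=o(\sqrt n)$. Put
$d_i=\bar y_i^*-\bar y_i=n^{-1}\sum_j(w_{ij}-1)\e_{ij}$, so that $E^*d_i=0$ and
$Ed_i^2=\sigma^2\tau_n^2/n$. The differences
\[
D_i=\hat\theta_i^*-\hat\theta_i=(1+2\kappa\bar y_i)d_i+\kappa d_i^2
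\]
are i.i.d., with mean $\kappa\sigma^2\tau_n^2/n$ and with $|D_i|\le2|d_i|$. By
Chebyshev's inequality,
\[
-\frac{\sqrt N}{\tau_N}\psi^*=\frac1{\tau_N\sqrt N}\sum_iu_iD_i
=\kappa\sigma^2\tau_n^2\,\frac{\sqrt N}{n\tau_N}\,\bar u+o_p(1),
\qquad \bar u=1+o_p(1).
\]
For fixed $\kappa>0$, therefore, part (a) holds only if G(1) does. If
$\sqrt N/(n\tau_N)$ is unbounded, (a) also fails when $\kappa\to0$ slowly enough.
In that case $\mathcal R_N^*$ is not even tight, because
$N^{-1/2}\sum_iU_i\hat\theta_i$ is bounded in $L^2$. Multinomial weights with
$N=n^6$ and $\kappa=1/n$ are an instance, and they satisfy \eqref{center}.

\section{Technical Details and Proofs}

We write $|c|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm.
Constants $C$ do not depend on $N$, $i$ or the value of $b_i$, and $N$ is taken
large.

\subsection{Proofs for the STS Estimator}

The first lemma records two standard moment bounds.

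\begin{lemma}\label{l1}
Let $X=(X_1,\dots,X_n)$ be exchangeable and let $c\in\mathbb R^n$.
\begin{enumerate}
\item[(i)] $E(c\cdot X)^2\le\big(EX_1^2+n|E(X_1X_2)|\big)|c|^2$.
\item[(ii)] If the $X_j$ are independent and centered, or if $\sum_jX_j=0$, then
$\|c\cdot X\|_4\le C\|X_1\|_4|c|$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{l1}} For (i), expand the square. For (ii), expand the fourth
power and group the terms according to which indices coincide. Each group is a
mixed moment, of modulus at most $EX_1^4$, times a sum over distinct indices. By
inclusion--exclusion, that sum is a fixed linear combination of $p_4$, $p_2^2$,
$p_1p_3$, $p_1^2p_2$ and $p_1^4$, where $p_k=\sum_jc_j^k$. In the independent case
only $p_4$ and $p_2^2$ occur. If $\sum_jX_j=0$ we may center $c$, which makes
$p_1=0$ and does not increase $|c|$. Finally, $p_4\le p_2^2=|c|^4$. \qed

Let $J=[-\delta,\delta]$. Say that a random Lipschitz function $Z$ on $J$ has
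\emph{size $r$ in $L^q$} if $\|Z(0)\|_q\le r$ and $\|Z'(t)\|_q\le r$ for almost
every $t$. In that case, by Minkowski's inequality,
\begin{equation}\label{M}
\sup_J|Z|\le M(Z):=|Z(0)|+\int_J|Z'(s)|\,ds,\qquad \|M(Z)\|_q\le(1+2\delta)r .
\end{equation}
The next lemma is the heart of the proof.

\begin{lemma}\label{l2}
Let $m$ be a nonrandom function with $m(0)=0$ and $|m'(t)-1|\le|t|/(2\delta)$ on
$J$. Let $Z$ have size $r\le1$ in $L^q$, where $q\in\{2,4\}$, and let $T\in J$
be admissible for $m+Z$. Then $T$ is a zero of $m+Z$ whenever $M(Z)<\delta/2$.
Moreover,
\[
|T|\le2M(Z),\qquad E|T+Z(0)|\le Cr^{1+q/4}.
\]
\end{lemma}

\pf{Lemma \ref{l2}} Write $M=M(Z)$, and note that $m(t)/t\ge1/2$ and
$|m(t)-t|\le t^2/(4\delta)$. If $M<\delta/2$, then $m+Z$ is negative at
$-\delta$ and positive at $\delta$. Hence $m(T)=-Z(T)$, which gives $|T|\le2M$
and
\[
T+Z(0)=T-m(T)-\int_0^TZ'(s)\,ds .
\]
If $M\ge\delta/2$, then $|T|\le\delta\le2M$ and
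$|T+Z(0)|\le3M\le6M^2/\delta$. So in both cases
\[
|T+Z(0)|\le\frac{6M^2}{\delta}+\int_J|Z'(s)|\,\one\{|s|\le2M\}\,ds .
\]
The first term has expectation at most $Cr^2$. For the second, Fubini's theorem
and the Cauchy--Schwarz and Markov inequalities bound the expectation by
\begin{equation}\label{fubini}
\int_J\|Z'(s)\|_2\,P(2M\ge|s|)^{1/2}\,ds
\le r\int_J\min\big\{1,(Cr/|s|)^{q/2}\big\}\,ds .
\end{equation}
The last integral is at most $Cr$ when $q=4$. When $q=2$ it is at most
$C\sqrt r$, because $\min\{1,x\}\le\sqrt x$. \qed

\pf{Theorem \ref{t1}} Fix $i$, condition on $b_i$, and drop the index $i$ from
$a_i$, $n_i$ and $\e_{ij}$. Let $g(t)$ be the vector with coordinates
$g_j(t)=f_{ij}(\theta_i+t)-f_{ij}(\theta_i)$, and let
$\gamma=|g'(0)|^2\ge a^2/K$. Then
\begin{equation}\label{split}
\frac1\gamma\sum_j\phi_{ij}(\theta_i+t)=m(t)+Z(t),\qquad
m=\frac{g\cdot g'}{\gamma},\quad Z=-\frac{\e\cdot g'}{\gamma}.
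\end{equation}
By Assumption A, $|g'|$ and $|g''|$ are at most $\sqrt K a$. Thus $|g(t)|$ and
$|g'(t)-g'(0)|$ are at most $\sqrt Ka|t|$, and
\[
|m'(t)-1|=\gamma^{-1}\big|\,|g'(t)|^2-|g'(0)|^2+g(t)\cdot g''(t)\big|
\le3K^2|t|\le|t|/(2\delta).
\]
Let $q=4$ if $E(\e_{ij}^4)<\infty$, and $q=2$ otherwise. By Lemma \ref{l1}, $Z$
has size $C/a$ in $L^q$. Apply Lemma \ref{l2} to $T=\hat\theta_i-\theta_i$, put
$L_i=-Z(0)$, and average over $b_i$:
\begin{equation}\label{one}
\|\hat\theta_i-\theta_i\|_2+\|L_i\|_2\le C/a_i,\qquad
E|\hat\theta_i-\theta_i-L_i|\le Ca_i^{-1-q/4}.
\end{equation}
The first bound and the law of large numbers for $\bar b$ give consistency. The
$L_i$ are independent and centered, so under either growth hypothesis
\[
\sqrt N\,E|\sts-\theta_0-\bar b|\le C\amin^{-1}+C\sqrt N\,\amin^{-1-q/4}\to0 .
\]
Normality follows from the central limit theorem for $\bar b$.

Finally, $\hat\theta_i$ can fail to be a root only if $M(Z)\ge\delta/2$. When
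$q=4$ this has probability at most $Ca_i^{-4}$, and we sum over $i$. When $q=2$,
split each error into a bounded centered part and a centered part of variance
at most $\eta$. Since $Z$ is linear in the errors, the probability is at most
$C_\eta a_i^{-4}+C\eta a_i^{-2}$. Sum over $i$, use $N=O(\amin^2)$, and let
$\eta\downarrow0$. \qed

\subsection{Proofs for the Recycled STS Estimator}

Under Assumption W the variances of the weights are bounded. Indeed
$W_1\ge-1/\tau_n$ and $EW_1=0$, so $E|W_1|\le2/\tau_n$. H\"older's inequality
gives $1=(EW_1^2)^3\le(E|W_1|)^2EW_1^4$, and hence
\begin{equation}\label{tau}
\tau_n^2\le4E(W_1^4)\le C .
\end{equation}

\begin{lemma}\label{l3}
Under Assumptions A, B and W, $\hat\theta_i^*$ solves its equation with
probability $1-O(1/n_i)$, and $\hat\theta_i^*-\hat\theta_i=L_i^*+R_i^*$, where
the following hold.
\begin{enumerate}
\item[(i)] The $L_i^*$ are independent and centered,
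$E(L_i^*)^2\le C\tau_{n_i}^2/n_i$, and $E|R_i^*|\le C/n_i$.
\item[(ii)] Under G(2) there are events $\Omega_i$, not involving the weights,
such that $P(\Omega_i^c)\le C/n_i^2$ and
$E(|R_i^*|\one_{\Omega_i})\le C\tau_{n_i}/n_i$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{l3}} Keep the conditioning and the notation of \eqref{split},
with $T=\hat\theta_i-\theta_i$, $w_j=w_{ij}$ and $\tau=\tau_{n_i}$. Recall that
$1/a\le C/\sqrt n$.

(i) Rescaling the weights does not change the equation, so define
\[
(v_j,\,T^*)=
\begin{cases}
(w_j/\bar w-1,\ \hat\theta_i^*-\theta_i)&\text{if }\bar w\ge1/2,\\
(0,\ T)&\text{otherwise,}
\end{cases}
\qquad Z^*=\frac{v\cdot\varphi}{\gamma},\quad \varphi_j=(g_j-\e_j)g_j' .
\]
Then $T^*$ is admissible for $m+Z+Z^*$. By Lemma \ref{l1}(i),
$P(\bar w<1/2)\le C\tau^2/n$. Replacing $\hat\theta_i^*-\hat\theta_i$ by $T^*-T$
therefore costs at most $C\tau^2/n$ in $L^1$, which by \eqref{tau} is within
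both of the claimed bounds.

The $v_j$ are exchangeable, they sum to zero, and
$\|v_1\|_4\le2\|w_1-\bar w\|_4\le C\tau$. Let $G_j=\sup_J(|g_j'|+|g_j''|)$, and
let $c$ be either $\varphi(0)$ or $\varphi'(t)$. Since
$\varphi_j'=(g_j')^2+(g_j-\e_j)g_j''$, we have $|c_j|\le C(G_j^2+|\e_j|G_j)$. By
Minkowski's inequality and Assumption B,
\[
(E|c|^4)^{1/2}\le\sum_j\|c_j\|_4^2\le C\sum_j(1+G_j^4)\le Ca^2 .
\]
Lemma \ref{l1}(ii), applied given the errors, now shows that $Z^*$ has size
$C\tau/\sqrt n$ in $L^4$. Put
$L_i^*=-Z^*(0)=\gamma^{-1}\sum_jv_j\e_jg_j'(0)$. It is centered and involves
individual $i$ only. In the identity
\[
T^*-T-L_i^*=\big[T^*+(Z+Z^*)(0)\big]-\big[T+Z(0)\big],
\]
each bracket has $L^1$ norm at most $C/n$, by Lemma \ref{l2} with $q=4$. That
lemma also shows that $\hat\theta_i^*$ is a root, except with probability at most
$P(\bar w<1/2)+C/n^2$.

(ii) Under G(2), $g''$ is Lipschitz and $|g'''|^2\le K^2\sum_jG_j^2\le Ca^2$
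almost everywhere. So $Z'$, like $Z$, has size $C/\sqrt n$ in $L^4$. Put
$M_0=M(Z)+M(Z')$, $M_*=M(Z^*)$ and $\Omega_i=\{M_0\le\delta/4\}$. Then
$P(\Omega_i^c)\le C/n^2$. On $\Omega_i$ the function $F=m+Z$ satisfies $F(T)=0$
and $F'\ge1/4$. If also $M_*<\delta/4$, then $F(T^*)=-Z^*(T^*)$, so
$|T^*-T|\le4M_*$ and
\[
T^*-T-L_i^*=\int_T^{T^*}(1-F'(s))\,ds-\int_0^{T^*}Z^{*\prime}(s)\,ds .
\]
Here $|T|,|T^*|\le2(M_0+M_*)$, so the first integrand has modulus at most
$C(M_0+M_*)$. If instead $M_*\ge\delta/4$, the left side has modulus at most
$2\delta+M_*\le CM_*^2$. Thus, on $\Omega_i$,
\[
|T^*-T-L_i^*|\le CM_*(M_0+M_*)
+\int_J|Z^{*\prime}(s)|\,\one\{|s|\le2(M_0+M_*)\}\,ds .
\]
By \eqref{M} and the calculation in \eqref{fubini}, both terms have expectation
at most $C(\tau/\sqrt n)(1/\sqrt n)$. \qed

The last lemma supplies the normal limit.

\begin{lemma}\label{l4}
Let $S=N^{-1/2}\sum_iU_ib_i$, and let $V$ be any real function of $\mathbf u$.
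Under Assumption W, for each real $s$,
\[
E^*e^{\ii s(S+V)}-e^{-\lambda^2s^2/2}\,Ee^{\ii sV}\to0\quad\text{in }L^2 .
\]
\end{lemma}

\pf{Lemma \ref{l4}} Put $\rho=e^{-\lambda^2s^2/2}$. Near $x=0$ we have
$\log Ee^{\ii xb_1}=-\lambda^2x^2/2+o(x^2)$. Hence, for nonrandom coefficients,
\begin{equation}\label{clt}
\max_i|c_i|\to0\ \text{ and }\ \sum_ic_i^2\to k
\quad\text{imply}\quad E\exp\Big(\ii s\sum_ic_ib_i\Big)\to\rho^k .
\end{equation}
Let $\tilde U$, $\tilde S$ and $\tilde V$ be formed from an independent copy
$\tilde{\mathbf u}$ of the weights, with the same $b_i$. By Assumption~W,
\begin{gather*}
E\max_i\frac{U_i^4}{N^2}\le\frac CN,\qquad
\operatorname{Var}\Big(\frac1N\sum_iU_i^2\Big)\le\frac CN+|E(U_1^2U_2^2)-1|\to0,\\
E\Big(\frac1N\sum_iU_i\tilde U_i\Big)^2\le\frac1N+(EU_1U_2)^2\to0 .
\end{gather*}
So the coefficients of $S$, $-\tilde S$ and $S-\tilde S$ satisfy the hypotheses
of \eqref{clt} in probability, with $k=1$, $1$ and $2$. It follows that
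\[
Y:=E\big[(e^{\ii sS}-\rho)(e^{-\ii s\tilde S}-\rho)\,\big|\,
\mathbf u,\tilde{\mathbf u}\big]\to\rho^2-2\rho^2+\rho^2=0
\]
in probability. Since $|Y|\le4$,
\[
E\big|E^*[e^{\ii sV}(e^{\ii sS}-\rho)]\big|^2
=E\big[e^{\ii s(V-\tilde V)}Y\big]\to0 .
\]
\qed

\pf{Theorem \ref{t2}} (a) By definition,
$-\psi^*=N^{-1}\sum_iu_i(L_i^*+R_i^*)$. The $u_i$ are nonnegative and independent
of the $L_i^*$ and $R_i^*$, with $Eu_i=1$ and $Eu_i^2\le C$. Lemma \ref{l3}(i)
gives
\[
\Big\|\frac1{\tau_N\sqrt N}\sum_iu_iL_i^*\Big\|_2
\le C\max_i\frac{\tau_{n_i}}{\tau_N\sqrt{n_i}},\qquad
\Big\|\frac1{\tau_N\sqrt N}\sum_iu_iR_i^*\Big\|_1
\le C\max_i\frac{\sqrt N}{n_i\tau_N}.
\]
The first bound tends to zero by hypothesis, and so does the second under G(1).
Under G(2), all the $\Omega_i$ occur with probability tending to one, so we may
replace $R_i^*$ by $R_i^*\one_{\Omega_i}$. The second bound then gains a factor
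$\tau_{n_i}$, and since $N=O(n_i)$ it is at most a constant times the first.

(b) By Lemma \ref{l1}(i) and \eqref{one},
$N^{-1/2}\sum_iU_i(\hat\theta_i-\theta_i)$ has $L^2$ norm at most $C/\amin$. With
$V=\theta_0\sqrt N\,\bar U$, part (a) therefore gives
\begin{equation}\label{rep}
\lambda\mathcal R_N^*=S+V+o_p(1).
\end{equation}
By Lemma \ref{l4}, for each $s$,
\begin{equation}\label{cf}
E^*e^{\ii s\lambda\mathcal R_N^*}=e^{-\lambda^2s^2/2}\,Ee^{\ii sV}+o_p(1).
\end{equation}
If $\mathcal R_N^*\Rightarrow\mathcal N(0,1)$, this forces $Ee^{\ii sV}\to1$ for
all $s$, which is \eqref{center}. Conversely, under \eqref{center} the right side
tends to $e^{-\lambda^2s^2/2}$ in probability. By Fubini's theorem, every
subsequence has a further subsequence along which, almost surely, the
convergence holds for almost every $s$. Along it the distribution functions
converge by L\'evy's continuity theorem, and they do so uniformly because the
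limit is continuous. Hence $\mathcal R_N^*\Rightarrow\mathcal N(0,1)$.

(c) By Lemma \ref{l1}(i), $\sqrt N\,\bar U=O_p(1)$, and so
$\bar u=1+\tau_N\bar U\to1$ in probability. By \eqref{rep} and the consistency of
$\sts$,
\[
\frac{\sqrt N}{\tau_N}\Big(\frac{\stss}{\bar u}-\sts\Big)
=\frac{S+\sqrt N\,\bar U(\theta_0-\sts)+o_p(1)}{\bar u}=S+o_p(1).
\]
Now argue as in (b) with $V=0$. \qed

\end{document}
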